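# THE UPPER TAIL OF THE DOMINATION NUMBER OF CENTRAL SIMILARITY PROXIMITY DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Let $\gamma_n$ be the domination number of the central similarity digraph on $n$ uniform points in a triangle. We show that $P(\gamma_n=n)$ is asymptotic to a constant times $(36e/(j^2n))^n$, where $j$ is the first positive zero of the Bessel function $J_1$. For $k\le n$ with $k/\log n\to\infty$, we show that $P(\gamma_n\ge k)^{1/k}\sim\Psi(k/n)/n$ for an explicit function $\Psi$ with three phase transitions. For uniform points in a simplex of fixed dimension $d\ge2$, the tail is $n^{-(1+o(1))k/(d-1)}$ whenever $k\to\infty$ with $k\le n$.

## 1 Introduction

Minimum dominating sets of proximity digraphs serve as prototype sets in classification and support estimation, and they are useful when they are small. In this paper, we determine how likely it is that the central similarity digraph has no small dominating set.

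Let $T$ be a triangle with centroid $C_M$. For $x\in T$, the *central similarity proximity region* $N_{CS}(x)$ is the largest positively homothetic copy of $T$ that has centroid $x$ and lies in $T$. Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an iid sample from $T$, uniform unless stated otherwise. The associated digraph has vertex set $\mathcal X_n$ and an arc $x\to z$ when $z\ne x$ and $z\in N_{CS}(x)$. A vertex *dominates* itself and its out-neighbors. The *domination number* $\gamma_n$ is the least number of vertices that together dominate $\mathcal X_n$.

This digraph was introduced by Ceyhan and Priebe in [3], extending the one-dimensional model of Priebe et al. [9]. They state that $P(3\le\gamma_n\le6)\to1$, and also that $P(\gamma_n=n)>0$ for every $n$ (Propositions 3.9 and 3.7 of [3]). The arc density was later analyzed in [5], but the distribution of $\gamma_n$ is listed as open in [2]. Limit laws and classifiers were developed instead for proportional-edge digraphs, whose domination number in a triangle never exceeds 3 (see [4], [8]). We know of no earlier estimate of the decay of $P(\gamma_n=n)$ or of $P(\gamma_n\ge k)$.

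Let $j=3.8317\ldots$ be the first positive zero of $J_1$. We prove the following.

**R1** $P(\gamma_n=n)\sim\kappa\,(36e/(j^2n))^n$ for a constant $\kappa>0$. We also find $\lim nP(\gamma_n=n)^{1/n}$ for every continuous density on $T$.

**R2** For an explicit function $\Psi$, the lower bound $P(\gamma_n\ge k)\ge n^{-C}(\Psi(k/n)/n)^k$ holds for all $n\ge2$ and $1\le k\le n$. It is sharp up to a factor $e^{o(k)}$ when $k/\log n\to\infty$.

**R3** Given $\gamma_n\ge\alpha n$ with $\alpha\in(0,1)$ fixed, about $\alpha n$ points gather at the boundary of $T$, and they do so asymmetrically. The arrangement changes at $\alpha\approx0.0837$, at $\alpha=1/3$ and at $\alpha=2/3$.

**R4** In a simplex of fixed dimension $d\ge2$, $\log P(\gamma_n\ge k)\sim-k\log n/(d-1)$ whenever $k\to\infty$ with $k\le n$.

The closest analogues of **R1** are the results of Valtr [12] and Bárány [1] on the probability that random points are in convex position. Our starting point is that an arc-free set near one edge of $T$ forms a one-dimensional gas with nearest-neighbor constraints. Treating such a gas by a Laplace transform in its length is Takahashi's method [11]. Ratios of basic Bessel functions arise in a related discrete problem, the enumeration of skew Ferrers diagrams by Delest and Fédou [6].

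Throughout, $n\ge2$, $0^0=1$, and null events are ignored. The positive constants $c$ and $C$ may change from line to line. They are absolute in Sections 2–4 and depend only on $d$ in Section 5.

## 2 Central Similarity Digraphs and Random Intervals

Write $x=(x_1,x_2,x_3)$ in barycentric coordinates, with indices modulo 3, and call $h(x):=\min_ix_i$ the *height* of $x$. Then
$$N_{CS}(x)=x+3h(x)(T-C_M)=\{z:\ z_i\ge x_i-h(x)\text{ for all }i\}.\tag{1}$$
The *edge regions* are $R_i:=\{x:x_i=h(x)\}$. For $x\in R_i$, put $a(x):=x_{i+1}-h(x)$ and $b(x):=x_{i+2}-h(x)$. The *base* of $x$ is the interval $I(x):=[a(x),1-b(x)]$. It has length $3h(x)$, and we denote its midpoint by $s(x)$. The *core* of $x$ is the middle third of its base, $K(x):=[x_{i+1},1-x_{i+2}]$.

A *witness set* is a set $Z\subseteq\mathcal X_n$ such that, for each $i$, no point of $\mathcal X_n\cap R_i$ has a base containing the cores of two points of $Z\cap R_i$.

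**Lemma 2.1.** *(a) The uniform distribution on $T$ has density 2 in the coordinates $(s,h)$ of each $R_i$. Given $X\in R_i$, the base $I(X)$ is distributed as the interval between two independent uniform points of $[0,1]$.*

*(b) For $x,z$ in the same region, $x$ dominates $z$ iff $K(z)\subseteq I(x)$.*

*(c) Let one of $x,z$ lie in $R_i$ and the other in $R_{i+1}$. Put $\rho=a$ on $R_i$ and $\rho=b$ on $R_{i+1}$, so that $\rho$ is the distance of a base from the common vertex of the two edges. Then $x\to z$ iff*
$$\rho(x)\le h(z)\quad\text{and}\quad\rho(z)+2h(z)\le\rho(x)+3h(x).\tag{2}$$
*In particular, an arc in either direction forces $\rho(x)\le3h(z)$ and $\rho(z)\le3h(x)$.*

**Lemma 2.2.** *If $\gamma_n\ge k$, then there is a witness set of size $k$. In a witness set, no two points of the same region are joined by an arc.*

*Proof of Lemma 2.1.* The density in $(x_i,x_{i+1})$ is 2, and $(s,h)=(x_{i+1}+x_i/2,\,x_i)$. The endpoints of the base give an affine bijection from $R_i$ onto $\{0\le t\le t'\le1\}$. This proves (a), and (b) restates (1). In (c), one inequality of (1) is vacuous. The other two read $h(z)\ge\rho(x)$ and $1-\rho(z)-2h(z)\ge1-\rho(x)-3h(x)$. ∎

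*Proof of Lemma 2.2.* We run the usual greedy procedure for intervals within each region. At step $p$, let $z_p$ be the undominated point whose core starts furthest left. Among all points of the region whose base contains $K(z_p)$, select the point $y_p$ whose base ends furthest right. Stop when all points of the region are dominated.

Suppose that a base contains $K(z_p)$ and $K(z_q)$ with $p<q$. Then $I(y_p)$ ends no earlier than $K(z_q)$. It also starts no later than $K(z_p)$, which starts no later than $K(z_q)$. So $y_p$ dominates $z_q$, a contradiction.

Hence the points $z_p$ of the three regions form a witness set. It has at least $\gamma_n$ points because the $y_p$ dominate $\mathcal X_n$, and its subsets are witness sets too. The last assertion holds because every base contains its own core. ∎

## 3 Arc-Free Samples

The event $\gamma_n=n$ occurs exactly when the digraph has no arcs. Let $\mathcal H_m(L)$ be the set of $(s_1,h_1,\dots,s_m,h_m)$ with $s_1<\dots<s_m$ and all $h_l>0$ such that the intervals $[s_l-3h_l/2,\,s_l+3h_l/2]$ lie in $[0,L]$ and none contains the middle third of another. We give $\mathcal H_0(L)$ volume 1.

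Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_1$, and put
$$\beta:=8/j^2,\qquad w_m:=\sum_{l\ge1}\bigl(8/j_l^2\bigr)^{m+1}.$$
By Kishore's recurrence [7], the sums $\sigma_r=\sum_lj_l^{-2r}$ satisfy $\sigma_1=1/8$ and $(r+1)\sigma_r=\sum_{i=1}^{r-1}\sigma_i\sigma_{r-i}$ for $r\ge2$. Equivalently,
$$w_0=1,\qquad(m+2)w_m=\sum_{i=1}^mw_{i-1}w_{m-i}\quad(m\ge1).\tag{3}$$
The definition and $w_0=1$ give $\beta^{m+1}\le w_m\le\beta^m$ and $w_m\sim\beta^{m+1}$.

**Theorem 3.1.** *The volume of $\mathcal H_m(L)$ is $w_mL^{2m}/(2m)!$. Hence $m$ uniform points of one edge region span no arc with probability exactly $6^mm!\,w_m/(2m)!$.*

**Theorem 3.2.** *For uniform data on $T$, there is a constant $\chi\in(0,1]$ such that*
$$P(\gamma_n=n)\sim\frac{(\beta\chi)^3}{4\sqrt2}\left(\frac{36e}{j^2n}\right)^n.$$

**Theorem 3.3.** *Let the data have a density $f$ with respect to the uniform distribution, continuous on the closed triangle $T$. Let $f_i(s)$ be its value at the point $(s,0)$ of $R_i$. Then*
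$$\lim_{n\to\infty}nP(\gamma_n=n)^{1/n}=\frac{4e}{j^2}\left(\sum_{i=1}^3\int_0^1\sqrt{f_i(s)}\,ds\right)^2.$$

The constant $\chi$ is the probability of having no arc across a vertex in a limiting model described below. We do not evaluate it in closed form.

*Proof of Theorem 3.1.* Put
$$\delta(h,h'):=\tfrac12\max(3h-h',\,3h'-h)=\tfrac12(h+h')+|h-h'|.$$
For $p<q$, neither of the intervals $p,q$ contains the middle third of the other iff $s_q-s_p>\delta(h_p,h_q)$. Set $s_0=0$, $s_{m+1}=L$ and $h_0=h_{m+1}=0$. Up to a null set, containment in $[0,L]$ is the same condition with $p=0$ or $q=m+1$.

The function $\delta$ satisfies the triangle inequality, so only consecutive pairs matter. Thus $\mathcal H_m(L)$ is described by positivity of the *gaps*
$$g_l:=s_{l+1}-s_l-\delta(h_l,h_{l+1}),\qquad0\le l\le m.$$
We have $L=\sum_lg_l+W(h)$, where
$$W(h):=\sum_{l=0}^m\delta(h_l,h_{l+1})=\sum_{l=1}^mh_l+\sum_{l=0}^m|h_{l+1}-h_l|.$$

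By scaling, the volume is $v_mL^{2m}$ for some $v_m$. For fixed $h$, the map $(s_1,\dots,s_m,L)\mapsto(g_0,\dots,g_m)$ has Jacobian 1. Integrating against $e^{-L}dL$ therefore gives
$$(2m)!\,v_m=\int_{(0,\infty)^m}e^{-W(h)}\,dh.$$
Suppose that the least height is $h_i=t$, and write $h_l=t+h'_l$. Then
$$W(h)=(m+2)t+W(h'_1,\dots,h'_{i-1})+W(h'_{i+1},\dots,h'_m),$$
where $W$ of the empty sequence is 0. Integrating over $t$ and $h'$ and summing over $i$ shows that $(2m)!\,v_m$ satisfies (3), so it equals $w_m$. The last assertion follows because $R_i$ has area $1/6$ in the coordinates $(s,h)$. ∎

Let $H=(H_1,\dots,H_m)$ have density $e^{-W}/w_m$. Let $G_0,\dots,G_m$ be iid standard exponential variables, independent of $H$, and let $S:=W(H)+\sum_lG_l$. The joint density of $(H,G)$ is $e^{-S}/w_m$. By the change of variables above, $S$ has the Gamma$(2m+1)$ distribution, and $LH/S$ and $LG/S$ are the heights and gaps of a uniform element of $\mathcal H_m(L)$.

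**Lemma 3.4.** *For all $l\le m$ and $t\ge0$, $P(H_l\ge t)\le Ce^{-t}$. As $m\to\infty$, the sequences $(H_1,H_2,\dots)$ and $(H_m,H_{m-1},\dots)$ converge jointly, in finite-dimensional distributions, to two independent copies of one random sequence.*

*Proof.* Let $\Lambda$ be the operator on $L^2(0,\infty)$ with kernel
$$\Lambda(t,t')=e^{-\delta(t,t')}\le e^{-t/2}e^{-t'/2}.$$
With $\psi(t)=e^{-3t/2}$ we have $w_m=\langle\psi,\Lambda^{m-1}\psi\rangle$. The kernel is symmetric, strictly positive and square integrable. By Jentzsch's theorem [10, Section V.6], the norm of such an operator is a simple eigenvalue with a positive unit eigenfunction $\phi$, and all other eigenvalues have smaller modulus. Since $w_m\sim\beta^{m+1}$, the norm is $\beta$. Moreover $\beta^{-r}\Lambda^r\to\phi\otimes\phi$ in Hilbert–Schmidt norm.

Cauchy–Schwarz gives $\Lambda^r\psi(t)\le C\beta^re^{-t/2}$ for $r\ge0$. So the density of $H_l$, which is $(\Lambda^{l-1}\psi)(\Lambda^{m-l}\psi)/w_m$, is at most $Ce^{-t}$.

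For $\mathbf t\in(0,\infty)^r$, put $F(\mathbf t)=\psi(t_1)\prod_{l<r}\Lambda(t_l,t_{l+1})$. The first $r$ terms of the two sequences have joint density
$$F(\mathbf t)F(\mathbf t')\,\Lambda^{m-2r+1}(t_r,t'_r)/w_m.$$
Integrating $F$ over $t_1,\dots,t_{r-1}$ gives $\Lambda^{r-1}\psi\in L^2$. By Cauchy–Schwarz again, the joint density converges in $L^1$ to a constant times $F(\mathbf t)\phi(t_r)\,F(\mathbf t')\phi(t'_r)$. These product limits are consistent in $r$. ∎

*Proof of Theorem 3.2.* Let $E_n$ be the event that no arc joins two points of the same region. By Theorem 3.1,
$$P(E_n)=n!\,2^n\sum_{m_1+m_2+m_3=n}\ \prod_{i=1}^3\frac{w_{m_i}}{(2m_i)!}.$$
Compare this sum with the multinomial distribution with $2n$ trials and three equally likely cells. Its three counts are all even with probability $\frac14+\frac34\,9^{-n}$. The estimates for $w_m$, the law of large numbers and Stirling's formula give
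$$P(E_n)\sim\frac{n!\,18^n\beta^{n+3}}{4\,(2n)!}\sim\frac{\beta^3}{4\sqrt2}\left(\frac{36e}{j^2n}\right)^n.$$
They also show that, given $E_n$, the region counts satisfy $m_i/n\to1/3$ in probability.

Condition on $E_n$ and on counts with $m_i/n\to1/3$. It remains to show that the probability of no arc between regions tends to $\chi^3$. The three configurations are independent and uniform on $\mathcal H_{m_i}(1)$. Represent them as above, with totals $S_i$, and note that $3S_i/(2n)\to1$ in probability.

Fix a vertex of $T$, and number the heights and gaps of the two adjacent regions starting from it. We use primes for the second region. Before division by $S_i$, the $p$th base lies at distance
$$\rho_p=\sum_{l=0}^{p-1}\bigl(G_l+\delta(H_l,H_{l+1})\bigr)-\tfrac32H_p\ \ge\ G_0+\dots+G_{p-1}\tag{4}$$
from the vertex, where $H_0=0$.

With probability tending to 1, all ratios $S_i/S_{i'}$ are at most 2. In that case, by Lemma 2.1(c), an arc between point $p$ of the first region and point $q$ of the second forces $G_0+\dots+G_{p-1}\le6H'_q$. By Lemma 3.4, this inequality has probability at most $C(6/7)^p$. Sum over $q\le p$, and then exchange the two regions. Arcs across the vertex that involve an index greater than $r$ have total probability at most
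$$C\sum_{p>r}p\,(6/7)^p+o(1).\tag{5}$$

For the limiting model, take two independent copies of the limit sequence of Lemma 3.4, each with its own independent exponential gaps. Define $\rho_p$ and $\rho'_q$ by (4). Let $\chi$ be the probability that (2) fails in both directions for every pair $(\rho_p,H_p)$, $(\rho'_q,H'_q)$. The bound (5) holds in this model too.

By Lemma 3.4, after multiplication by $2n/3$, the first $r$ points at the six ends of the three edges converge jointly to independent copies of the first $r$ points $(\rho_p,H_p)$. The inequalities (2) are homogeneous, and ties have probability zero in the limit. Letting $n\to\infty$ and then $r\to\infty$ gives the limit $\chi^3$.

Finally, in the limiting model, condition on $G_0,G'_0>t$. By lack of memory and the same union bound, an arc occurs with probability at most $Ce^{-t/6}\sum_pp(6/7)^p$. This is less than 1 for large $t$, so $\chi>0$. ∎

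A *run* of size $p\ge1$ is a point $(s_1,h_1,\dots,s_p,h_p)\in[0,1]^{2p}$ with $s_{l+1}-s_l>\delta(h_l,h_{l+1})$ for $1\le l<p$. Its *span* is $s_p-s_1$.

**Lemma 3.5.** *Let $p_1+\dots+p_r=m\le n$ and $n^{-2}\le t\le2$. The $r$-tuples of runs of sizes $p_1,\dots,p_r$ with total span at most $t$ have volume at most $n^{Cr}\beta^mt^{2m}/(2m)!$.*

*Proof.* Let $\lambda=2m/t\in[1,2n^3]$. Integrate $e^{-\lambda\cdot\text{span}}$ over runs of size $p\ge2$, using $s_1$, the gaps and the heights as variables. The result is at most
$$\lambda^{1-2p}\int_{(0,\infty)^p}\prod_{l<p}\Lambda(h_l,h_{l+1})\,dh\le4\beta^{p-3}\lambda^{1-2p}.$$
Here we used $\int\Lambda(h,h')\,dh'\le2e^{-h/2}$ at the ends and $\|\Lambda\|=\beta<1$. For $p=1$ the integral is 1. In all cases it is at most $C\lambda^2(\beta/\lambda^2)^p$. So the volume is at most
$$e^{\lambda t}(C\lambda^2)^r(\beta/\lambda^2)^m=(C\lambda^2)^r\beta^m\bigl(et/(2m)\bigr)^{2m},$$
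and Stirling's formula completes the proof. ∎

*Proof of Theorem 3.3.* Fix $M\ge3$, and cut each of the three edges into $M$ equal intervals $J$. Let $f_J^-$ and $f_J^+-1/M$ be the infimum and supremum of $f$ over the points of the corresponding region with $s\in J$ and $h\le1/M$.

In an arc-free sample, the heights in each region sum to at most 1. So at most $3M$ points have height above $1/M$, and replacing $f$ by $f_J^+$ at these points costs a factor bounded in $n$. The points with midpoint in $J$ form a run of span at most $1/M$. Lemma 3.5 and the multinomial theorem give
$$P(\gamma_n=n)\le e^{o(n)}n!\,(2\beta)^n\sum_{\sum p_J=n}\prod_J\frac{(f_J^+/M^2)^{p_J}}{(2p_J)!}\le e^{o(n)}\frac{n!\,(2\beta)^n}{(2n)!}\Bigl(\frac1M\sum_J\sqrt{f_J^+}\Bigr)^{2n}.$$

For the lower bound, use only the intervals $J$ that touch no vertex and have $f_J^->0$; if there are none, the bound below is trivial. Choose integers $p_J$ with sum $n$, proportional to $(f_J^-)^{1/2}$ up to rounding. Place in each $J$ a translate of an element of $\mathcal H_{p_J}(1/M)$. All heights are below $1/M$ and all values of $a$ and $b$ are at least $1/M$, so Lemma 2.1 shows that there are no arcs. By Theorem 3.1 and Stirling's formula,
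$$P(\gamma_n=n)\ge e^{o(n)}\frac{n!\,(2\beta)^n}{(2n)!}\Bigl(\frac1M\sum_J\sqrt{f_J^-}\Bigr)^{2n},$$
where the sum is over the intervals used. Now $n\bigl(n!(2\beta)^n/(2n)!\bigr)^{1/n}\to4e/j^2$. Let $M\to\infty$. ∎

## 4 The Upper Tail

The data are again uniform. For $\mathbf u\in[0,1]^3$, put
$$|\mathbf u|:=u_1+u_2+u_3,\qquad Q(\mathbf u):=\tfrac13\sum_{i=1}^3(1-u_i)^2.$$
One should think of $u_i$ as the length of edge $i$ that is reserved for undominated points. Then $Q(\mathbf u)$ is the probability that a further point has its base in the remaining part. Define
$$\Psi(\alpha):=\frac{4e}{j^2\alpha^2}\max_{\mathbf u\in[0,1]^3}|\mathbf u|^2\left(\frac{Q(\mathbf u)}{1-\alpha}\right)^{(1-\alpha)/\alpha},\qquad0<\alpha<1,\tag{6}$$
with $\Psi(0):=36/j^2\approx2.452$ and $\Psi(1):=36e/j^2\approx6.665$. Also let
$$\theta_0:=\max_{0<u<1}\frac{\log\bigl(1+(1-u)^2/2\bigr)}{\log(1/u)},\qquad\alpha_0:=\frac{\theta_0}{2+\theta_0}\approx0.0837.$$
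Finally, let $n\xi_i$ and $n\zeta_i$ be the numbers of sample points in $R_i$ of height at most $n^{-1/2}$ and greater than $n^{-1/2}$, respectively.

**Theorem 4.1.** *For all $n\ge2$ and $1\le k\le n$,*
$$-C\log n\ \le\ \log P(\gamma_n\ge k)-k\log\frac{\Psi(k/n)}n\ \le\ C\bigl(\log n+k^{2/3}(\log n)^{1/3}\bigr).$$

**Proposition 4.2.** *The function $\Psi$ is continuous on $[0,1]$. Up to permutation of coordinates, the maximizers in (6) are exactly the following, where both rows apply at a common endpoint.*

| Range | Maximizer $\mathbf u$ |
|---|---|
| $0<\alpha\le\alpha_0$ | $\bigl(\tfrac12(1+\alpha-\sqrt{1-10\alpha+\alpha^2}),\,0,\,0\bigr)$ |
| $\alpha_0\le\alpha\le1/3$ | $(1,0,0)$ |
| $1/3\le\alpha\le2/3$ | $(1,1,0)$ |
| $2/3\le\alpha<1$ | $(1,1,3\alpha-2)$ |

**Corollary 4.3.** *If $k\le n$, $k/n\to\alpha\in[0,1]$ and $k/\log n\to\infty$, then $nP(\gamma_n\ge k)^{1/k}\to\Psi(\alpha)$.*

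**Theorem 4.4.** *Fix $\alpha\in(0,1)$ and condition on $\gamma_n\ge\alpha n$. Then the distance from $(\xi_i,\zeta_i)_{i\le3}$ to the finite set*
$$\left\{\left(\frac{\alpha u_i}{|\mathbf u|},\ \frac{(1-\alpha)(1-u_i)^2}{3Q(\mathbf u)}\right)_{i\le3}:\ \mathbf u\text{ is a maximizer in (6)}\right\}$$
*tends to 0 in probability.*

For example, when $\alpha_0<\alpha<1/3$, about $\alpha n$ points line a single edge, and the rest of that edge region holds $o(n)$ points. When $1/3<\alpha\le2/3$, two edges carry about $\alpha n/2$ points each, and almost all other points lie in the third region. The maximizer jumps at $\alpha_0$ and at $1/3$, and it is continuous at $2/3$.

Corollary 4.3 is immediate from the two statements before it. For the other proofs, put
$$B:=\frac{n!}{(n-k)!}\,\frac{(2\beta)^k}{(2k)!},\qquad\Phi:=\max_{\mathbf u\in[0,1]^3}|\mathbf u|^{2k}Q(\mathbf u)^{n-k}.$$
Stirling's formula and the choice $u_1=u_2=u_3=k/n$ give, respectively,
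$$B\Phi=n^{O(1)}\bigl(\Psi(k/n)/n\bigr)^k,\qquad\Phi\ge\bigl(k/(en)\bigr)^{2k},\tag{7}$$
uniformly in $k$.

*Proof of the lower bound in Theorem 4.1.* Theorem 3.1 shows that $P(\gamma_n=n)>0$, so we may assume that $n$ is large. Let $\mathbf u$ attain $\Phi$, with $u_1$ its largest coordinate, and write $|\mathbf u|=yk/n$. We claim that $y\le C$. This is clear if $k\ge n/2$. Otherwise $Q(\mathbf u)\le1-|\mathbf u|/3$ and (7) give $y^2e^{-y/6}\ge e^{-2}$, which proves the claim.

Let $k_i=\lfloor ku_i/|\mathbf u|\rfloor$ for $i=2,3$, and let $k_1=k-k_2-k_3$. Then $u_i/k_i\le C/n$ whenever $k_i\ge1$. Since $k_1\le ku_1/|\mathbf u|+2$, Stirling's formula gives
$$\prod_{i=1}^3\frac{u_i^{2k_i}}{(2k_i)!}\ge n^{-C}\frac{|\mathbf u|^{2k}}{(2k)!}.\tag{8}$$

In the representation of Section 3 with $1\le m\le n$, we have $E[1/S]=1/(2m)$, so $P(S<m/2)\le1/4$. Lemma 3.4 gives $P(\max_lH_l>C\log n)\le1/4$ for a suitable $C$. Hence, for an absolute constant $C_1$, at least half of $\mathcal H_{k_i}(u_i)$ by volume consists of configurations whose heights are all less than $\eta:=C_1(\log n)/n$.

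Consider the following event. For each $i$, some $k_i$ points of $R_i$ form such a configuration in $[0,u_i]$, and every other point of $R_i$ has its base in $(u_i,1]$. By Lemma 2.1(a), Theorem 3.1 and (8), its probability is at least
$$\frac18\,\frac{n!}{(n-k)!}\,2^k\prod_{i=1}^3\frac{w_{k_i}u_i^{2k_i}}{(2k_i)!}\cdot Q(\mathbf u)^{n-k}\ge n^{-C}B\Phi.$$
On this event, none of the $k$ special points receives an arc from its own region.

Now apply $t\mapsto\eta+(1-2\eta)t$ to all $n$ bases. This multiplies the probability of the event by $(1-2\eta)^{2n}\ge n^{-C}$. It preserves the arcs within regions, decreases all heights, and makes $a,b\ge\eta$ at every point. By (2), no special point now receives an arc from another region either. So every dominating set contains all $k$ special points, and $P(\gamma_n\ge k)\ge n^{-C}B\Phi$. ∎

*Proof of the upper bound in Theorem 4.1.* By Lemma 2.2, it suffices to bound the expected number of witness sets of size $k$. Fix $0<\varepsilon\le1/2$, and fix $k$ points whose configuration in $R_i$ lies in $\mathcal H_{k_i}(1)$. Let $q_i$ be the probability that a further point falls in $R_i$ and that its base contains at most one of these $k_i$ cores.

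The $k_i$ midpoints cut $[0,1]$ into spacings of lengths $\Delta_0,\dots,\Delta_{k_i}$. The cores are disjoint, so an interval containing four consecutive midpoints contains two cores. By Lemma 2.1(a),
$$3q_i\le\sum_{|p-p'|\le3}\Delta_p\Delta_{p'}.$$
*Mark* a spacing if its index is within 3 of the index of a spacing longer than $\varepsilon^2/14$. At most $98/\varepsilon^2$ spacings are marked. Let $u_i$ be the total length of the unmarked ones. Pairs of marked spacings contribute at most $(1-u_i)^2$ to the sum, and the other pairs contribute at most $2u_i\cdot7\varepsilon^2/14$. Thus
$$3q_i\le(1-u_i)^2+\varepsilon^2u_i\le\bigl(1-(1-\varepsilon)u_i\bigr)^2.\tag{9}$$

Cutting at the marked spacings splits the configuration into at most $99/\varepsilon^2$ runs, of total span at most $u_i$. There are at most $n^{C/\varepsilon^2}$ choices for their sizes. By Lemma 3.5, for $n^{-2}\le t\le2$, the part of $\mathcal H_{k_i}(1)$ on which $u_i\le t$ has volume at most
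$$n^{C/\varepsilon^2}\beta^{k_i}t^{2k_i}/(2k_i)!.\tag{10}$$
This also holds when $k_i=0$.

Round $u_i$ down to a multiple $t_i$ of $n^{-2}$. By (9) and (10), the expected number of witness sets with given $(k_i)$ and $\mathbf t=(t_i)$ is at most
$$n^{C/\varepsilon^2}\frac{n!}{(n-k)!}(2\beta)^k\prod_{i=1}^3\frac{(t_i+n^{-2})^{2k_i}}{(2k_i)!}\cdot Q\bigl((1-\varepsilon)\mathbf t\bigr)^{n-k}.\tag{11}$$
Put $U=|\mathbf t|+3n^{-2}$. The product over $i$ is at most $U^{2k}/(2k)!$, and $U^{2k}\le C\max\bigl(|\mathbf t|,k/(en)\bigr)^{2k}$. By (7) and $Q\le1$,
$$U^{2k}Q\bigl((1-\varepsilon)\mathbf t\bigr)^{n-k}\le C(1-\varepsilon)^{-2k}\Phi.$$
There are at most $n^C$ choices of $(k_i)$ and $\mathbf t$. Therefore
$$P(\gamma_n\ge k)\le n^{C/\varepsilon^2}e^{4\varepsilon k}B\Phi.$$
Take $\varepsilon=\min\bigl(1/2,\,(k^{-1}\log n)^{1/3}\bigr)$ and use (7). ∎

*Proof of Proposition 4.2.* Since $Q$ is strictly convex, a maximizer with $|\mathbf u|=u$ has at most one coordinate outside $\{0,1\}$. So $3Q(\mathbf u)=g(u)$, where $g(u)$ equals $2+(1-u)^2$ on $[0,1]$, $1+(2-u)^2$ on $[1,2]$, and $(3-u)^2$ on $[2,3]$. We must maximize $u^\theta g(u)$ with $\theta=2\alpha/(1-\alpha)$.

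We have $ug(u)\le2$, with equality only at $u=1$ and $u=2$. Indeed, $2-ug(u)$ equals $(1-u)(2-u+u^2)$ on $[0,1]$ and $(u-1)^2(2-u)$ on $[1,2]$, and it is strictly increasing on $[2,3]$. Write $u^\theta g(u)=u^{\theta-1}\cdot ug(u)$. The maximizers then lie in $(0,1]$ if $\alpha<1/3$, are 1 and 2 if $\alpha=1/3$, and lie in $[2,3]$ if $\alpha>1/3$. In the last case, differentiation gives $u=\max(2,3\alpha)$.

Let $\alpha<1/3$. The ratio defining $\theta_0$ lies in $(0,1)$ and tends to 0 at both ends, so its maximum exists and $0<\theta_0<1$. By the definition of $\theta_0$, the point $u=1$ is a maximizer iff $\theta\ge\theta_0$, and it is the only one iff $\theta>\theta_0$. On $(0,1)$, the derivative of $u^\theta g(u)$ has the sign of $u^2-(1+\alpha)u+3\alpha$. So an interior maximizer must be the smaller root of this quadratic. This proves the table.

Continuity on $(0,1)$ is clear from (6). As $\alpha\to0$ the maximizer has $u\sim3\alpha$, so $\Psi(\alpha)\to(4e/j^2)\cdot9e^{-1}=\Psi(0)$. For $\alpha\ge2/3$ we have $\Psi(\alpha)=\Psi(1)\,(3-3\alpha)^{(1-\alpha)/\alpha}$, which tends to $\Psi(1)$ as $\alpha\to1$. ∎

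*Proof of Theorem 4.4.* Let $k=\lceil\alpha n\rceil$ and $\varepsilon=n^{-1/4}$. We refine (11) by classifying the $n-k$ points outside the witness set. Let $l_0$ of them have height at most $n^{-1/2}$, and let $l_i$ of the others lie in $R_i$. A uniform point has height at most $n^{-1/2}$ with probability at most $6n^{-1/2}$. So the expected number of witness sets with given $(k_i)$, $(l_i)$ and $\mathbf t$ is at most
$$e^{o(n)}B\,U^{2k}V^{n-k}P_1P_2,\qquad V:=Q\bigl((1-\varepsilon)\mathbf t\bigr)+6n^{-1/2}.$$
Here $P_1$ is the multinomial probability of $(2k_1,2k_2,2k_3)$ with cell probabilities $(t_i+n^{-2})/U$. Likewise $P_2$ is that of $(l_0,\dots,l_3)$ with cell probabilities $6n^{-1/2}/V$ and $(1-(1-\varepsilon)t_i)^2/(3V)$.

Divide by $P(\gamma_n\ge k)\ge n^{-C}B\Phi$. Uniformly in $\mathbf t$, we have $(U^{2k}V^{n-k})^{1/n}\to|\mathbf t|^{2\alpha}Q(\mathbf t)^{1-\alpha}$. So the quotient is exponentially small if $\mathbf t$ is at least a fixed distance from the set of maximizers. By Hoeffding's inequality, it is also exponentially small if some frequency $k_i/k$ or $l_i/(n-k)$ differs from its cell probability by at least a fixed amount. There are polynomially many terms, so with conditional probability tending to 1 no witness set of size $k$ is of either kind.

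A witness set of size $k$ exists by Lemma 2.2. Its heights sum to at most 3, so at most $3\sqrt n$ of them exceed $n^{-1/2}$. Hence $n\xi_i=k_i+O(\sqrt n+l_0)$ and $n\zeta_i=l_i+O(\sqrt n)$. Since $|\mathbf u|$ and $Q(\mathbf u)$ are positive at every maximizer, the result follows. ∎

## 5 Extension to Higher Dimensions

Let $\gamma_n(d)$ be the domination number for $n$ uniform points in a $d$-simplex. With $d+1$ barycentric coordinates, we still have $N_{CS}(x)=\{z:z_i\ge x_i-h(x)\text{ for all }i\}$. The face regions are $R_r=\{x:x_r=h(x)\}$. For $x$ uniform on $R_r$, the vector $(x_i-h(x))_{i\ne r}$ is uniform on $\{a\in[0,\infty)^d:\sum a_i\le1\}$. For $d\ge3$ the points near a face have no linear order, and we do not determine the analogue of $\Psi$. We do determine the scale of the tail, which is $\epsilon_n:=n^{-1/(d-1)}$.

**Theorem 5.1.** *Fix $d\ge2$. For all $n\ge2$ and $1\le k\le n$,*
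$$(c\,\epsilon_n)^k\le P(\gamma_n(d)\ge k)\le e^{C(\log n)^d}(C\epsilon_n)^k.\tag{12}$$
*Moreover, $\log P(\gamma_n(d)\ge k)\sim-k\log n/(d-1)$ whenever $k\to\infty$ with $k\le n$.*

*Proof.* **Lower bound.** Let $\sigma=c_0\epsilon_n$ for a small constant $c_0=c_0(d)$. Put $q=\lceil k^{1/(d-1)}\rceil$ and $w=(d+2)q\sigma$. For $\mathbf p\in\{1,\dots,q\}^{d-1}$, consider the cell
$$0<z_{d+1}<\sigma,\qquad0<z_i-(d+1)p_i\sigma<\sigma\quad(1\le i\le d-1).$$
Each cell lies in $R_{d+1}$ and has probability $d!\,\sigma^d$. An arc $x\to z$ forces $|x_i-z_i|\le d\,h(x)$ for all $i$, so there are no arcs between different cells.

The set $D=\{x:x_i-h(x)\le w\text{ for all }i\ne d\}$ contains every point that dominates a point of a cell. Its probability is at most $d!\,w^{d-1}\le k/(2n)$. Fix $k$ cells. If each contains one sample point and the other points avoid $D$, then $\gamma_n(d)\ge k$. This has probability at least
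$$\frac{n!}{(n-k)!}\,\sigma^{dk}\Bigl(1-\frac k{2n}\Bigr)^n\ge(e^{-2}n\sigma^d)^k=(c\,\epsilon_n)^k.$$

**Upper bound.** The *type* of $z\in R_r$ is $\tau=(r,(t_i)_{i\ne r})$, where $t_i$ is the power of $1/2$ with $t_i\le z_i<2t_i$. Put $V_\tau=\prod_it_i$. Every type has $\sum t_i\le1$ and an index $i_0$ with $t_{i_0}\ge1/(2d+2)$. So at most $Cl^{d-2}$ types have $V_\tau=2^{-l}$, and
$$\sum_\tau\min(1,nV_\tau)\le C(\log n)^{d-1}.\tag{13}$$
The *guard boxes* $D_\tau=\{x\in R_r:\ t_i/2<x_i-h(x)\le t_i\text{ for }i\ne r\}$ are disjoint and have probabilities $c_1V_\tau$, where $c_1=c_1(d)>0$. Every point of $D_\tau$ dominates every point of type $\tau$.

Call $\tau$ *large* if $V_\tau\ge1/n$. By (13), the number of large types is $\ell\le C(\log n)^{d-1}$. Select one sample point from each occupied guard box of a large type. For every remaining type, scan its sample points in decreasing order of height. *Keep* a point unless a previously kept point of that type dominates it. The selected and kept points together dominate the sample.

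Let $x,z$ be kept points of type $\tau$ with $h(x)\ge h(z)$, and write $\pi(z)=(z_i)_{i\ne r,i_0}$. Since $z\notin N_{CS}(x)$, we have $x_i-z_i>h(x)$ for some $i\ne r$. If $i=i_0$, then $\sum_{l\ne r,i_0}(z_l-x_l)>h(x)$. In either case $\|\pi(x)-\pi(z)\|_\infty>h(x)/d$.

So the cubes with centers $\pi(z)$ and sides $h(z)/d$ are disjoint. Since $h(z)<2t_i$ for all $i$, they lie in a box of volume at most $CV_\tau$. Thus any $p$ kept points of type $\tau$ satisfy $\sum h^{d-1}\le CV_\tau$, and by Hölder's inequality $\sum h\le p(CV_\tau/p)^{1/(d-1)}$. In the coordinates $(\pi,h)$, the probability that $p$ independent uniform points have type $\tau$ and satisfy this last inequality is at most
$$(CV_\tau)^p(V_\tau/p)^{p/(d-1)}.\tag{14}$$

We may assume that $m:=k-\ell\ge1$, since otherwise the upper bound in (12) is trivial. If $\gamma_n(d)\ge k$, we can choose $m$ kept points, say $p_\tau$ of type $\tau$. The other $n-m$ points avoid $D_\tau$ for every large $\tau$ with $p_\tau\ge1$. Since $\sum_\tau c_1V_\tau\le1$, and $nV_\tau<1$ for types that are not large, such avoidance has probability at most $C^m\prod_{p_\tau\ge1}e^{-c_1nV_\tau}$.

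There are at most $\prod_\tau n^{p_\tau}/p_\tau!$ choices of labels for the $m$ points. Combining these bounds with (14),
$$P(\gamma_n(d)\ge k)\le(C\epsilon_n)^m\sum_{\sum p_\tau=m}\ \prod_{p_\tau\ge1}\Bigl(\frac{nV_\tau}{p_\tau}\Bigr)^{p_\tau d/(d-1)}e^{-c_1nV_\tau}.$$
For $y\ge0$ we have $y^{d/(d-1)}e^{-c_1y}\le C\min(1,y)$. So the factor for $\tau$ is at most $(C\omega_\tau)^{p_\tau}$, where $\omega_\tau=\frac12\min(1,nV_\tau)$. By (13), the sum is at most
$$C^m\prod_\tau(1-\omega_\tau)^{-1}\le C^me^{C(\log n)^{d-1}}.$$
Since $\epsilon_n^{-\ell}\le e^{C(\log n)^d}$, this proves (12).

**Slowly growing $k$.** The last assertion follows from (12) when $k\ge(\log n)^d$, so suppose that $k<(\log n)^d$. Fix a small $\eta>0$. Consider the boxes $\{x\in R_r:x_i-h(x)\le t_i\text{ for }i\ne r\}$ in which each $t_i$ is a positive integer power of $n^{-\eta}$, $\sum t_i\le1$, and $\prod t_i\ge n^{\eta-1}$. Their number is at most a constant $\ell_\eta$. All of them are occupied, except with probability at most $\ell_\eta e^{-cn^\eta}$.

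Take one point from each box. Rounding coordinates down shows that these points dominate every $z\in R_r$ with $\prod_{i\ne r}z_i\ge v:=n^{(d+1)\eta-1}$. Every other point has a type with $V_\tau<v$. By (14) with $p=1$, the expected number of such sample points is at most
$$Cn(\log n)^{d-2}v^{d/(d-1)}\le\epsilon_nn^{(2d+3)\eta}$$
for large $n$. A binomial variable with mean $\mu$ is at least $p$ with probability at most $\mu^p$. Hence
$$P(\gamma_n(d)\ge k)\le\ell_\eta e^{-cn^\eta}+\bigl(\epsilon_nn^{(2d+3)\eta}\bigr)^{k-\ell_\eta}.$$
The first term is negligible because $k\log n=o(n^\eta)$. Let $k\to\infty$ and then $\eta\to0$, and compare with the lower bound in (12). ∎

## References

[1] I. Bárány. Sylvester's question: the probability that $n$ points are in convex position. *Annals of Probability*, 27:2020–2034, 1999.

[2] E. Ceyhan. A probabilistic characterization of random proximity catch digraphs and the associated tools. arXiv:0903.5005, 2009.

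[3] E. Ceyhan and C.E. Priebe. Central similarity proximity maps in Delaunay tessellations. Johns Hopkins University, 2003.

[4] E. Ceyhan and C.E. Priebe. On the distribution of the domination number of a new family of parametrized random digraphs. arXiv:0802.0617, 2008.

[5] E. Ceyhan, C.E. Priebe, and D.J. Marchette. A new family of random graphs for testing spatial segregation. *Canadian Journal of Statistics*, 35:27–50, 2007.

[6] M.-P. Delest and J.-M. Fédou. Enumeration of skew Ferrers diagrams. *Discrete Mathematics*, 112:65–79, 1993.

[7] N. Kishore. The Rayleigh function. *Proceedings of the American Mathematical Society*, 14:527–533, 1963.

[8] A. Manukyan and E. Ceyhan. Classification using proximity catch digraphs. arXiv:1705.07600, 2017.

[9] C.E. Priebe, J.G. DeVinney, and D.J. Marchette. On the distribution of the domination number for random class cover catch digraphs. *Statistics and Probability Letters*, 55:239–246, 2001.

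[10] H.H. Schaefer. *Banach Lattices and Positive Operators.* Springer, 1974.

[11] H. Takahashi. Eine einfache Methode zur Behandlung der statistischen Mechanik eindimensionaler Substanzen. *Proceedings of the Physico-Mathematical Society of Japan*, 24:60–62, 1942.

[12] P. Valtr. The probability that $n$ random points in a triangle are in convex position. *Combinatorica*, 16:567–573, 1996.
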